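# Unavoidable configurations of support vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support vectors of a hard-margin support vector machine have *type* $(i,j)$ if $i$ of them are positive and $j$ are negative. Adams, Farnell, and Story showed that generic data in $\mathbb R^n$ satisfy $i+j\le n+1$, and that each such type occurs for some data set. We ask which types occur in *every* large generic data set when, as in Radon's theorem, we may choose the labels. We show that

- (a) such a type occurs in a labeled subset of every large generic set if and only if $|i-j|\le1$;
- (b) any $n+3$ generic points force at least $\lfloor n/2\rfloor$ support vectors in each class, while $n+2$ points need not force even two;
- (c) forcing a fixed type with $i,j\ge2$ requires exponentially many points in $n$.

In particular, there are $2^{n-1}+2$ generic points in $\mathbb R^n$ with no labeled subset of type $(2,2)$. We also prove that any such set has at most $2^{O(n^3\log n)}$ points.

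## 1. Introduction

A hard-margin support vector machine (SVM) separates two classes of points in $\mathbb R^n$ by the widest possible slab. The data points on the two boundary hyperplanes of this slab are the *support vectors*. When $i$ of them are positive and $j$ are negative, we say that they form a configuration of type $(i,j)$. For example, four support vectors in $\mathbb R^3$ form either a vertex facing a triangle, of type $(1,3)$, or an edge facing an edge, of type $(2,2)$. Adams, Farnell, and Story [1] proved that generic data satisfy $i+j\le n+1$. They also built a data set realizing each such type.

Their work relates these configurations to Radon's theorem. That theorem has a stronger quantifier: it applies to *every* set of $n+2$ points, provided that we choose the labels. We study how far the existence result of [1] can be strengthened in this direction. Let $N_n(i,j)$ be the least number of generic points in $\mathbb R^n$ that guarantees a labeled subset of type $(i,j)$; see Definition 2.3.

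In this paper, we first show that for $i+j\le n+1$, the number $N_n(i,j)$ is finite exactly when $|i-j|\le1$ (Theorem 4.2). Large, nearly balanced configurations turn out to be easy to force. Any generic set of at least $n+3$ points can be labeled, after deleting at most one point, so that each class has at least $\lfloor n/2\rfloor$ support vectors (Theorem 5.1). With $n+2$ points, it can happen that every configuration has a class with a single support vector (Theorem 5.2).

Small balanced configurations are much harder to force. Theorem 6.4 gives
$$N_n(k,k)\ge 2^{\,n-2k+3}+2k-1\qquad (4\le 2k\le n+1),$$
together with an exponential lower bound for type $(k+1,k)$. A configuration of type $(2,2)$ is a pair of skew segments that both meet their common perpendicular. It is thus a higher-dimensional version of a pair of crossing segments, which any five generic points in the plane contain. For this type we also prove a singly exponential upper bound (Theorem 7.6), so that
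$$2^{n-1}+3\le N_n(2,2)\le 2^{O(n^3\log n)}.$$

## 2. Background on support vector machines

We recall the results we need from [1], and then give a test for whether all vertices of a labeled simplex are support vectors.

### 2.1. Preliminaries

A *slab* is the closed region between two distinct parallel hyperplanes. It *separates* a labeled set if the positive points lie on or beyond one boundary hyperplane and the negative points lie on or beyond the other. The widest separating slab is *optimal*. All projections below are orthogonal.

The following criterion was found by Veelaert [14] and, independently, in [1, Theorem 4.2]. See also Soberón [13].

**Theorem 2.1.** *Consider the positive and the negative points on the boundary of a separating slab. The slab is optimal if and only if the convex hulls of these two sets intersect after projection onto its middle hyperplane.*

Our notion of genericity is *strong general position* [1, Definition 5.1]. It places three requirements on a finite set $X\subseteq\mathbb R^n$.

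1. Any $n+1$ or fewer points of $X$ are affinely independent.
2. Disjoint flats spanned by points of $X$ have no direction in common.
3. For two such flats, the hyperplane through either one that is perpendicular to the shortest segment between them contains no further point of $X$.

These conditions pass to subsets.

**Theorem 2.2** ([1, Theorems 5.3 and 5.7]). *The $m$-tuples in strong general position form an open dense subset of $(\mathbb R^n)^m$. A linearly separable labeled set in strong general position has at most $n+1$ support vectors.*

**Definition 2.3.** A *configuration* in $X$ is a pair $(A,B)$ consisting of the positive and the negative support vectors of some linearly separable labeled subset of $X$ with both classes non-empty. Its *type* is $(|A|,|B|)$. Let $N_n(i,j)$ be the least $N$ such that every set of $N$ points in strong general position in $\mathbb R^n$ contains a configuration of type $(i,j)$. If there is no such $N$, we set $N_n(i,j)=\infty$.

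By Theorem 2.1, the labeled subset may always be taken to be $A\cup B$. Clearly $N_n(i,j)=N_n(j,i)$.

### 2.2. Relevant linear algebra

Let $u_1,\dots,u_k$ be linearly independent with Gram matrix $G$, and let $f_1,\dots,f_k$ be the dual basis of their span. The Gram matrix of the dual basis is $G^{-1}$. Writing $U_p$ for the exterior product of the $u_t$ with $t\ne p$, taken in order, the cofactor formula gives
$$f_p\cdot f_q=(-1)^{p+q}\,\frac{\langle U_p,U_q\rangle}{\det G}.\tag{1}$$
Suppose the projection of $u_1$ onto the span of the other vectors is $\sum_{t\ge2}\gamma_tu_t$. Then $f_1/\|f_1\|^2=u_1-\sum_{t\ge2}\gamma_tu_t$, and so
$$f_1\cdot f_t=-\gamma_t\|f_1\|^2\qquad(t\ge2).\tag{2}$$

We also use the standard description of a simplex by its facet normals; see [8]. Let $S$ be an affinely independent set of at least two points. For $p\in S$, let $\lambda_p$ be the barycentric coordinate of $p$, extended to $\mathbb R^n$ by projection onto the affine span $\operatorname{aff}(S)$. Let $g_p$ be its gradient. Then $\sum_pg_p=0$, and $1/\|g_p\|$ is the distance from $p$ to $\operatorname{aff}(S\setminus\{p\})$. Put $\mu_{pq}=-g_p\cdot g_q$.

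Given a partition $S=A\cup B$ into non-empty classes, define
$$W=\sum_{p\in A}g_p,\qquad \alpha_p=\sum_{q\text{ in the other class from }p}\mu_{pq}.$$
Thus $\alpha_p=g_p\cdot W$ for $p\in A$, and $\alpha_p=-g_p\cdot W$ for $p\in B$. The next lemma is the Karush–Kuhn–Tucker condition in these terms.

**Lemma 2.4.** *The pair $(A,B)$ is a configuration if and only if $\alpha_p\ge0$ for all $p\in S$.*

*Proof.* By Theorem 2.1, the normal of the optimal slab for $A\cup B$ is parallel to $\operatorname{aff}(S)$. Only one slab with such a normal has $A$ and $B$ on its two boundary hyperplanes, namely $0\le\sum_{p\in A}\lambda_p\le1$. Its normal is $W$. It is optimal exactly when a positive multiple of $W$ lies in $\operatorname{conv}(A)-\operatorname{conv}(B)$.

Differentiating the identity $x=\sum_p\lambda_p(x)\,p$ on $\operatorname{aff}(S)$ in the direction $W$ gives
$$W=\sum_{p\in A}\alpha_p\,p-\sum_{p\in B}\alpha_p\,p,\qquad \sum_{p\in A}\alpha_p=\sum_{p\in B}\alpha_p=\|W\|^2.$$
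By affine independence, this is the only expression for $W$ as a combination of $S$ whose coefficients sum to zero. The lemma follows. ∎

## 3. Background on Radon partitions and acute sets

Radon's theorem splits any $n+2$ points in $\mathbb R^n$ into two parts with intersecting convex hulls. With one spare point, the parts can be chosen to have nearly equal sizes. In the plane this is Klein's observation on convex quadrilaterals [7], and in even dimensions it is the linear case of the van Kampen–Flores theorem [2]. We recall the standard proof.

**Lemma 3.1.** *Consider $n+3$ points in $\mathbb R^n$, any $n+1$ of which are affinely independent. They have an affine dependence with $\lfloor n/2\rfloor+1$ positive coefficients, $\lceil n/2\rceil+1$ negative coefficients, and one zero coefficient.*

*Proof.* The affine dependences form a plane, and a non-zero dependence has at most one zero coefficient. Rotate a non-zero dependence to its negative within this plane. Let $D$ be the number of positive coefficients minus the number of negative ones. Then $D$ changes in steps of one and ends at the negative of its starting value, so $D=0$ at some moment. If no coefficient vanishes at that moment, rotate further until one does; then $|D|=1$. Negating the dependence if necessary gives the result. ∎

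Ramsey's theorem shows that every sufficiently long generic sequence contains an alternating Radon partition, and the moment curve has no other Radon partitions of $n+2$ points. Bukh, Loh, and Nivasch [3] and Pór [12] extended this classification to Tverberg partitions. Section 4 follows their pattern of pairing a Ramsey argument with a rapidly growing sequence. Their predicates are affinely invariant, whereas ours are not: all simplices of a given dimension are affinely equivalent, but they carry different configurations.

Our lower bounds start from a variant of *acute sets*, in which all triangles are acute. Erdős and Füredi [6] found exponentially large acute sets among the vertices of a cube. Zakharov [15] gave a recursive construction, and Gerencsér and Harangi [9] found $2^{d-1}+1$ such points in $\mathbb R^d$. Lemma 6.2 adapts the cube method and the recursive method to an ordered setting.

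## 4. The unavoidable types

The following lemma produces all of our examples. It turns signs of projection coefficients into labels of support vectors.

**Lemma 4.1.** *Let $3\le s\le n+1$, and let $u_1,\dots,u_M\in\mathbb R^n$ be such that any $s-1$ of them are linearly independent. For indices $b<c_1<\dots<c_{s-2}$, write the projection of $u_b$ onto the span of the $u_{c_l}$ as $\sum_l\gamma_lu_{c_l}$. Assume that no such coefficient $\gamma_l$ is zero. Set*
$$x_0=0,\qquad x_t=R^tu_t\quad(1\le t\le M).$$
*For all sufficiently large $R$, the points with indices $a<b<c_1<\dots<c_{s-2}$ can be partitioned into a configuration in exactly one way, up to exchanging the classes. The classes are*
$$\{x_a\}\cup\{x_{c_l}:\gamma_l>0\}\qquad\text{and}\qquad\{x_b\}\cup\{x_{c_l}:\gamma_l<0\}.$$
*This remains true after a sufficiently small perturbation of the points.*

*Proof.* Fix the indices, and let $f_b,f_{c_1},\dots$ be the basis dual to $u_b,u_{c_1},\dots$. As $R\to\infty$, we have $R^{-t}(x_t-x_a)\to u_t$ for each chosen index $t\ne a$. So the chosen points are affinely independent for large $R$. The gradients $g_t$ with $t\ne a$ are dual to the vectors $x_t-x_a$, and all the gradients sum to zero. Hence
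$$R^tg_t\to f_t\quad(t\ne a),\qquad R^bg_a\to-f_b.$$
Consider a partition $(A,B)$ with $x_a\in B$, and let $t$ be the least index in $A$. Then $R^tW\to f_t$.

Suppose $t\ne b$. Then both $x_a$ and $x_b$ lie in $B$, and
$$R^{b+t}\alpha_a\to f_b\cdot f_t,\qquad R^{b+t}\alpha_b\to-f_b\cdot f_t.$$
These limits are non-zero by (2), so one of $\alpha_a,\alpha_b$ is negative for large $R$.

Suppose $t=b$. Then $R^{2b}\alpha_a$ and $R^{2b}\alpha_b$ tend to $\|f_b\|^2$, while
$$R^{b+c_l}\,g_{c_l}\cdot W\to-\gamma_l\|f_b\|^2.$$
So all the $\alpha_p$ are positive for the stated partition, and some $\alpha_p$ is negative for every other partition.

Lemma 2.4 now applies. We have used only finitely many strict inequalities, and these survive small perturbations. ∎

By Theorem 2.2, the perturbation can be chosen to put the points in strong general position. We do this whenever we apply the lemma.

**Theorem 4.2.** *Let $i,j\ge1$. Then $N_n(i,j)$ is finite if and only if $i+j\le n+1$ and $|i-j|\le1$.*

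*Proof.* Put $s=i+j$. The condition $s\le n+1$ is necessary by Theorem 2.2, and the case $s=2$ is trivial. So assume $3\le s\le n+1$.

First take $u_t=(1,t,\dots,t^{n-1})$ for $1\le t\le M$, with $M$ arbitrary. The coordinates of an exterior product of at most $n$ of these vectors, taken in order, are generalized Vandermonde determinants, and hence positive. By (1) and (2), the coefficient $\gamma_l$ has sign $(-1)^{l-1}$. Lemma 4.1 gives $M+1$ points in which every configuration of size $s$ has alternating labels. Therefore $N_n(i,j)=\infty$ when $|i-j|\ge2$.

Conversely, let $X$ be a large set in strong general position, ordered arbitrarily. For a subset $I=\{y_0,\dots,y_{s-2}\}$ listed in order, put
$$\omega(I)=(y_1-y_0)\wedge\dots\wedge(y_{s-2}-y_0).$$
Divide the unit sphere of $\bigwedge^{s-2}\mathbb R^n$ into finitely many cells of diameter at most $1$. Color $I$ by the cell containing $\omega(I)/\|\omega(I)\|$.

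By Ramsey's theorem, $X$ has a subset $S=\{x_0,\dots,x_{s-1}\}$, listed in order, whose $(s-1)$-subsets all have the same color. The vectors $\omega_p=\omega(S\setminus\{x_p\})$ then have pairwise positive inner products. Applying (1) to the vectors $x_p-x_0$ gives
$$g_p\cdot g_q=(-1)^{p+q}\langle\omega_p,\omega_q\rangle/\det G$$
for $p,q\ge1$. Since $\sum_pg_p=0$ and $\sum_p(-1)^p\omega_p=0$, the formula also holds when $p$ or $q$ is zero. Thus $\mu_{pq}>0$ whenever $p+q$ is odd. By Lemma 2.4, the alternating partition of $S$ is a configuration. ∎

## 5. Configurations with $n+1$ support vectors

The proof of Theorem 4.2 needs a very large number of points. For nearly balanced configurations of the largest size, $n+3$ points are enough. Moreover, almost no data need to be discarded, however large the set is.

**Theorem 5.1.** *Let $n\ge2$, and let $X\subseteq\mathbb R^n$ be in strong general position with $|X|\ge n+3$. After deleting at most one point, $X$ has a linearly separable labeling with exactly $n+1$ support vectors, at least $\lfloor n/2\rfloor$ of which lie in each class.*

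*Proof.* Choose a slab of least width among those containing at least $n+3$ points of $X$. Let $t>0$ be its width and $u$ a unit normal. By Lemma 3.1, the slab contains disjoint sets $A,B\subseteq X$ of sizes $\lfloor n/2\rfloor+1$ and $\lceil n/2\rceil+1$, with an affine dependence on $A\cup B$ that is positive on $A$ and negative on $B$.

Every affine dependence on $A\cup B$ is a multiple of this one. In particular, no non-zero dependence has coefficients summing to zero over $A$. The map $(x,y)\mapsto x-y$ from $\operatorname{aff}(A)\times\operatorname{aff}(B)$ to $\mathbb R^n$ is therefore injective, and both spaces have dimension $n$. It follows that
$$K=\operatorname{conv}(A)-\operatorname{conv}(B)$$
is an affine copy of a product of two simplices, with the origin in its interior. Each facet of $K$ is obtained by omitting one point of $A\cup B$.

Let $z$ be a boundary point of $K$ nearest to the origin, and put $\rho=\|z\|$. A hyperplane supporting $K$ at $z$ also supports the ball of radius $\rho$ about the origin, so it is perpendicular to $z$. Hence $z$ lies on just one facet $\operatorname{conv}(A')-\operatorname{conv}(B')$, and it lies in the relative interior of that facet. The sets $A'$ and $B'$ lie on the two boundary hyperplanes of a slab $\Sigma$ with normal $z$ and width $\rho$. Since $z$ belongs to the facet, their projected convex hulls intersect.

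We claim that $\rho<t$. We have $|u\cdot x|\le t$ on $K$, so $\rho\le t$. If equality held, then $tu$ and $-tu$ would both be nearest boundary points. Applying the previous paragraph to $tu$ would place all but one of the points of $A\cup B$ on the boundary of the original slab, with those of $A$ on top and those of $B$ on the bottom. Applying it to $-tu$ would place all but one of them the other way around. This is impossible, because $|A\cup B|\ge4$.

By the choice of $t$, the slab $\Sigma$ contains at most $n+2$ points of $X$. So it contains at most one point outside $A'\cup B'$. Delete that point, if there is one, and label the others by their side of $\Sigma$. By Theorem 2.1, the support vectors are exactly the points of $A'$ and $B'$. ∎

With one point fewer, every configuration can be as unbalanced as possible.

**Theorem 5.2.** *For $n\ge2$, there are $n+2$ points in strong general position in $\mathbb R^n$ in which every configuration has a class of size one. Consequently, $N_{2k}(k,k+1)=2k+3$ for all $k\ge2$.*

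*Proof.* Let $u_1,\dots,u_{n+1}$ be unit vectors with pairwise inner products $-1/n$. Any $n$ of them are linearly independent. For $1\le h\le n-1$, the projection of one onto the span of $h$ others has all coefficients equal to $-1/(n-h+1)$. Apply Lemma 4.1 with a single $R$ that is large enough for every $s$. In each configuration, the point of least index is then alone in its class.

This gives the lower bound in the last statement. Theorem 5.1 gives the upper bound. ∎

## 6. Large sets that avoid a balanced type

We now show that a balanced type with far fewer than $n$ support vectors can be avoided by exponentially many points.

### 6.1. Acute sequences

**Definition 6.1.** Let $r\ge2$. A sequence $z_1,\dots,z_m\in\mathbb R^d$ is *$r$-acute* if the following holds for all $b<c_1<\dots<c_r$. The points $z_b,z_{c_1},\dots,z_{c_r}$ are affinely independent, and the projection of $z_b$ onto $\operatorname{aff}\{z_{c_1},\dots,z_{c_r}\}$ has positive barycentric coordinates.

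**Lemma 6.2.** *Let $d\ge r\ge2$.*

*(a) There is a $2$-acute sequence of length $2^d+1$ in $\mathbb R^d$.*

*(b) There is an $r$-acute sequence of length at least $\frac12e^{d/(32r^2)}$ in $\mathbb R^d$.*

*Proof.* (a) For every $d\ge1$, we construct $2^d+1$ points satisfying
$$(z_b-z_c)\cdot(z_e-z_c)>0\quad\text{and}\quad(z_b-z_e)\cdot(z_c-z_e)>0\qquad(b<c<e).\tag{3}$$
For $d\ge2$, a small perturbation then removes collinear triples. For $d=1$, take the sequence $0,-1,1$.

Suppose $z_1,\dots,z_m\in\mathbb R^d$ satisfy (3), and translate so that $z_1=0$. In $\mathbb R^{d+1}$, list two blocks of points:
$$\tau\,(z_t,-\beta t)\quad(1\le t\le m),\qquad\text{followed by}\qquad(\sigma z_t,1)\quad(2\le t\le m).$$
Choose $\beta>0$ so small that the first block satisfies (3). Then choose $\sigma>0$ so small that $\sigma|(z_b-z_c)\cdot z_e|<\beta$ for all $b,c,e$. The second block also satisfies (3). We check the mixed triples as $\tau\to0^+$.

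Suppose that one point comes from the first block, and that the other two have indices $c<e$ in the second. The two inner products tend to $\sigma^2$ times those of the triple $z_1,z_c,z_e$, which are positive.

Suppose that two points have indices $b<c$ in the first block, and that the third has index $e$ in the second. The first inner product, divided by $\tau$, tends to
$$\sigma(z_b-z_c)\cdot z_e+\beta(c-b)>0.$$
The second tends to $\|(\sigma z_e,1)\|^2>0$.

For small $\tau$, we therefore have $2m-1$ points satisfying (3). This completes the induction.

(b) Put $\eta=1/(4r)$. Choose a maximal family in $\{\pm d^{-1/2}\}^d$ whose pairwise inner products have absolute value at most $\eta$. By Hoeffding's inequality, each chosen vector excludes at most a $2e^{-d\eta^2/2}$ fraction of the cube. So the family has the required size. Any $r+1$ of its members have a strictly diagonally dominant Gram matrix, and so are linearly independent.

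Let $y=\sum_l\beta_lz_{c_l}$ be the point of $\operatorname{conv}\{z_{c_1},\dots,z_{c_r}\}$ nearest to $z_b$. Suppose that some $\beta_l=0$, and choose $h$ with $\beta_h\ge1/r$. Then
$$(y-z_b)\cdot z_{c_l}\le2\eta=\tfrac1r-2\eta<(y-z_b)\cdot z_{c_h}.$$
Moving a little weight from $z_{c_h}$ to $z_{c_l}$ brings $y$ closer to $z_b$, a contradiction. Thus all the $\beta_l$ are positive, and $y$ is the projection of $z_b$ onto the affine span. ∎

### 6.2. From acute sequences to support vectors

An $r$-acute sequence will supply an excess of $r$ support vectors in one class. Attaching a moment curve adds further support vectors with alternating labels, at a cost of one dimension each.

**Proposition 6.3.** *Let $r\ge2$ and $j\ge1$ satisfy $2j+r\le n+1$. Suppose $\mathbb R^{n-2j+1}$ contains an $r$-acute sequence of length $m$. Then there are $m+2j-1$ points in strong general position in $\mathbb R^n$ in which every configuration of size $2j+r$ has type $(j+r,j)$ or $(j,j+r)$.*

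*Proof.* Put $q=2j-2$. Extend the given sequence by $q$ zero vectors to obtain $z_1,\dots,z_{m+q}$. For $L>1$ and $\varepsilon>0$, define
$$v_t=(1,L^t,\dots,L^{qt}),\qquad u_t=(v_t,\varepsilon z_t)\in\mathbb R^n.$$
We verify the hypotheses of Lemma 4.1 with $s=r+q+2$, taking $L$ large and then $\varepsilon$ small. Fix indices $b<c_1<\dots<c_{r+q}$, and note that $c_r\le m$. Let $V$ and $Z$ be the matrices with columns $v_{c_l}$ and $z_{c_l}$.

We first solve $V\gamma=v_b$. For $1\le l\le r$, let $\gamma^{(l)}$ be the solution supported on the positions $l,r+1,\dots,r+q$. Put $\xi=L^b$, $\xi_0=L^{c_l}$, and $\xi_h=L^{c_{r+h}}$ for $1\le h\le q$. By Lagrange interpolation, the entries in these positions are
$$\prod_{h'\ne h}\frac{\xi_{h'}-\xi}{\xi_{h'}-\xi_h}\qquad(0\le h\le q).$$
The $h$-th entry has sign $(-1)^h$. As $L\to\infty$, the factors with $h'>h$ tend to $1$ and those with $h'<h$ tend to $0$. Therefore $\tilde z_l:=Z\gamma^{(l)}$ tends to $z_{c_l}$.

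Fix $L$ so large that, for every choice of indices, the points $z_b,\tilde z_1,\dots,\tilde z_r$ are affinely independent and $z_b$ projects into the relative interior of $\operatorname{conv}\{\tilde z_1,\dots,\tilde z_r\}$.

The kernel of the matrix $[\,v_b\ \ V\,]$ has dimension $r$, with basis $(-1,\gamma^{(l)})$ for $1\le l\le r$. The matrix $[\,z_b\ \ Z\,]$ maps this basis to the linearly independent vectors $\tilde z_l-z_b$. Hence $u_b,u_{c_1},\dots,u_{c_{r+q}}$ are linearly independent.

The solutions of $V\gamma=v_b$ are the affine combinations of the $\gamma^{(l)}$. By the choice of $L$, a unique solution $\gamma^*$ minimizes $\|Z\gamma-z_b\|$, and it is a convex combination of the $\gamma^{(l)}$ with positive weights. Its signs are therefore
$$(\underbrace{+,\dots,+}_{r},\ \underbrace{-,+,\dots,-,+}_{q}).\tag{4}$$

The projection coefficients $\gamma(\varepsilon)$ of $u_b$ minimize $\|V\gamma-v_b\|^2+\varepsilon^2\|Z\gamma-z_b\|^2$. Comparison with $\gamma^*$ gives
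$$\|V\gamma(\varepsilon)-v_b\|\le\varepsilon\|Z\gamma^*-z_b\|,\qquad\|Z\gamma(\varepsilon)-z_b\|\le\|Z\gamma^*-z_b\|.$$
Since $\gamma\mapsto(V\gamma,Z\gamma)$ is injective, $\gamma(\varepsilon)$ stays bounded as $\varepsilon\to0$. The same inequalities show that its only limit point is $\gamma^*$.

For small $\varepsilon$, the signs (4) thus hold for every choice of indices. There are $r+j-1$ positive coefficients and $j-1$ negative ones. Lemma 4.1 gives $m+q+1=m+2j-1$ points with the required property. ∎

**Theorem 6.4.** *Let $k\ge2$ and $d=n-2k+3$.*

*(a) If $2k\le n+1$, then $N_n(k,k)\ge2^d+2k-1$.*

*(b) If $2k+1\le n+1$, then $N_n(k+1,k)>\frac12e^{d/288}$.*

*Proof.* Apply Proposition 6.3 with $j=k-1$, so that $n-2j+1=d$. With $r=2$, Lemma 6.2(a) gives $2^d+2k-2$ points whose configurations of size $2k$ all have classes of sizes $k+1$ and $k-1$. With $r=3$, Lemma 6.2(b) gives at least $\frac12e^{d/288}$ points whose configurations of size $2k+1$ all have classes of sizes $k+2$ and $k-1$. ∎

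**Remark 6.5.** For odd $n=2k-1\ge3$, part (a) gives $n+3$ points with no configuration of type $(k,k)$. So $\lfloor n/2\rfloor$ cannot be increased in Theorem 5.1. For even $n$ this is already ruled out by Theorem 2.2.

## 7. An upper bound for type $(2,2)$

The Ramsey argument of Theorem 4.2 gives a triply exponential bound on $N_n(2,2)$. In this section we reduce it to a single exponential. The plan is to find, in any very large set avoiding type $(2,2)$, more unit vectors with pairwise almost obtuse angles than can fit in $\mathbb R^n$.

Throughout the section, $n\ge3$, and $X\subseteq\mathbb R^n$ is in strong general position with no configuration of type $(2,2)$. We write $d(x,pq)$ for the distance from $x$ to the line through $p$ and $q$.

### 7.1. The center of a tetrahedron

In a tetrahedron, the dihedral angle at the edge disjoint from $\{p,q\}$ has cosine $\mu_{pq}/(\|g_p\|\|g_q\|)$.

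**Lemma 7.1.** *Every four-point subset of $X$ has a vertex $v$ with the following properties.*

*(a) The altitude from $v$ is a shortest altitude, and its foot lies in the opposite face. The dihedral angles at the three edges of that face are acute.*

*(b) Label the other vertices $a,b,c$ in any order, and suppose that the dihedral angle at the edge $av$ is $\theta<\pi/2$. Then $\angle avb$ and $\angle avc$ are obtuse, and*
$$d(v,ac)\le2\theta\,d(b,ac),\qquad d(v,ab)\le2\theta\,d(c,ab).$$

*Proof.* Choose a partition maximizing $\|W\|$. Moving $p$ to the other class changes $\|W\|^2$ by $\|g_p\|^2-2\alpha_p$, where $W=0$ if a class becomes empty. Hence $\alpha_p\ge\|g_p\|^2/2$ for all $p$, and the partition is a configuration. It is not of type $(2,2)$, so one class is a single point $v$. For $p\ne v$, we obtain
$$\|g_p\|\le\|g_v\|,\qquad\mu_{vp}\ge\tfrac12\|g_p\|^2>0.\tag{5}$$
The foot of the altitude from $v$ is $v-g_v/\|g_v\|^2$, and its barycentric coordinate at $p\neq v$ is $\mu_{vp}/\|g_v\|^2$. This proves (a).

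In (b) we have $\mu_{bc}>0$. If $\mu_{ab}\ge0$, then Lemma 2.4 would make $(\{v,b\},\{a,c\})$ a configuration. Thus $\mu_{ab}<0$, and similarly $\mu_{ac}<0$. The vectors $a-v,b-v,c-v$ are dual to $g_a,g_b,g_c$. By the cofactor formula, $(a-v)\cdot(b-v)$ is a positive multiple of
$$\mu_{ab}\|g_c\|^2+\mu_{ac}\mu_{bc}<0.$$
So $\angle avb$ is obtuse.

Let $\hat g_b,\hat g_c$ be the normalized gradients. Then $\|\hat g_b+\hat g_c\|\le\theta$, and (5) gives
$$\tfrac12\|g_b\|\le-g_v\cdot\hat g_b\le-g_v\cdot(\hat g_b+\hat g_c)\le\theta\|g_v\|.$$
The altitudes from $v$ and $b$ equal $d(v,ac)$ and $d(b,ac)$, each multiplied by the sine of the dihedral angle at $ac$. Hence $d(v,ac)/d(b,ac)=\|g_b\|/\|g_v\|\le2\theta$. Exchanging $b$ and $c$ gives the remaining claims. ∎

We fix one such vertex in each four-point subset and call it the *center*.

### 7.2. Tight families of pairs

**Definition 7.2.** A family of disjoint two-point subsets of $X$ is *tight* if the following hold whenever $p$ and $q$ belong to different pairs of the family.

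(i) For every pair $\{x,x'\}$ of the family not containing $p$, the angle $\angle xpx'$ is at most $1/10$.

(ii) For every pair $\{x,x'\}$ of the family containing neither $p$ nor $q$, the dihedral angle of $\{p,q,x,x'\}$ at $pq$ is at most $1/10$.

(iii) For every $\rho\ge0$, at most one pair containing neither $p$ nor $q$ has exactly one point $x$ with $d(x,pq)\le\rho$.

Subfamilies of tight families are tight. To find a tight family, we use the sampling argument behind Dudley's packing bound [5] and the low-crossing matchings of Chazelle and Welzl [4]. We also need the following form of Warren's bound [10, Theorem 6.2.1]; see also [11]. For $h\ge n$, any $h$ polynomials of degree at most two on $\mathbb R^n$ realize at most $(100h/n)^n$ sign vectors in $\{-,0,+\}^h$.

**Lemma 7.3.** *There is an absolute constant $C$ such that, if $r\ge4$ and $|X|\ge(rn)^{Cn}$, then $X$ has a tight family of $r$ pairs.*

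*Proof.* We take $C$ to be an integer and assume $|X|=m=(rn)^{Cn}$.

To each triple $T=(p,q,z)\in X^3$ with $p\ne q$, we associate $O(n^2)$ polynomials in $x$ of degree at most two. The first is $d(x,pq)^2-d(z,pq)^2$. For the others, put $J=20n$, let $y$ be either $x-p$ or its component perpendicular to $q-p$, and take
$$y_i\quad\text{and}\quad J^2y_i^2-l^2\|y\|^2\qquad(1\le i\le n,\ 1\le l\le J).$$
For non-zero $y$, these signs determine each coordinate of $y/\|y\|$ to within $1/J$. They therefore determine the direction of $y$ to within an angle of $1/10$. When $p=q$, we use zero polynomials instead.

Say that $T$ *distinguishes* two points if one of its polynomials has different signs at them. Put $\delta=1/(1024r^4)$. Call two points of $X$ *close* if at most $\delta m^3$ triples distinguish them.

Suppose that $Y\subseteq X$ contains no two close points. Sample $\lceil2\delta^{-1}\ln m\rceil$ triples independently and uniformly. Two given points of $Y$ remain undistinguished with probability at most $m^{-2}$. So some sample distinguishes every two points of $Y$. The bound on sign vectors gives
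$$|Y|\le(C_1nr^4\ln m)^n\le\big(C_1C(rn)^5\big)^n\le m/2,$$
where $C_1$ is absolute and $C$ is sufficiently large. A maximal family of disjoint close pairs therefore has at least $m/4$ members.

Order each of these pairs, and draw $r$ of them independently and uniformly. A repetition has probability at most $2r^2/m<1/2$. Fix four distinct draws, and form $T$ by taking a specified point from each of the last three. Each value of $T$ has probability at most $(4/m)^3$. So $T$ distinguishes the two points of the first draw with probability at most $64\delta$. There are at most $8r^4$ such events, with total probability at most $1/2$.

We may thus choose $r$ distinct pairs for which none of these events occurs. Conditions (i) and (ii) follow from our control of directions. For (iii), suppose that two pairs $\{x,x'\}$ and $\{z,z'\}$, containing neither $p$ nor $q$, satisfy $d(x,pq)\le d(z,pq)\le\rho$. The triple $(p,q,z)$ does not distinguish $x$ from $x'$. Hence $d(x',pq)\le\rho$ as well. ∎

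### 7.3. A pair that contains the centers

**Lemma 7.4.** *A tight family of $r\ge2$ pairs contains a pair $P$ and a subfamily $\mathcal B$ of at least $r/36$ other pairs with the following property. For all distinct $b,c\in\bigcup\mathcal B$, the center of $P\cup\{b,c\}$ lies in $P$.*

*Proof.* Say that $P$ *beats* $Q$ if the center of $P\cup Q$ lies in $P$. This defines a tournament. So some pair $P=\{p,p'\}$ beats every member of a family $\mathcal B_0$ of size at least $(r-1)/2\ge r/4$.

Fix $c\in\bigcup\mathcal B_0$. Call a pair $Q\in\mathcal B_0$ with $c\notin Q$ *bad for $c$* if some $b\in Q$ is the center of $P\cup\{b,c\}$. In that case, condition (ii) and Lemma 7.1(b), applied at the edge $cb$, give
$$d(b,cp)\le\tfrac15\,d(p',cp),\qquad d(b,cp')\le\tfrac15\,d(p,cp').\tag{6}$$

We claim that at most two pairs are bad for $c$. Suppose there are three. By (iii), each inequality in (6) fails for the other point of at most one bad pair. So there is a bad pair $Q=\{b,b'\}$ in which both points satisfy both inequalities.

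Since $P$ beats $Q$, we may assume by symmetry that $p'$ is the center of $P\cup Q$. Put $h=d(p',cp)>0$. The triangle $pbb'$ lies within distance $h/5$ of the line $cp$, and it contains the foot of the altitude from $p'$. That altitude therefore has length at least $4h/5$.

Now project the three vertices of the triangle onto the line $cp$. A vertex whose projection lies between the other two is within distance $2h/5$ of the opposite side of the triangle. Its altitude in the tetrahedron $P\cup Q$ is then at most $2h/5$. This contradicts Lemma 7.1(a), and proves the claim.

Draw an arrow from each pair in $\mathcal B_0$ to every pair that is bad for one of its points. All out-degrees are at most four. Every subgraph of the underlying graph then has a vertex of degree at most eight, so the graph is $9$-colorable. A largest color class is the required family $\mathcal B$. ∎

From now on, designate one point of each pair as *first* and the other as *second*. Call two points *alike* if both are first or both are second. Put
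$$\varepsilon=\frac1{4n},\qquad\kappa=(17n)^n.$$
The unit sphere in $\mathbb R^n$ has an $\varepsilon/2$-net of size at most $(1+4/\varepsilon)^n\le\kappa$. We fix a partition of it into at most $\kappa$ cells of diameter at most $\varepsilon$.

**Lemma 7.5.** *A tight family of $r\ge72\kappa^4$ pairs contains a pair $\{a,v\}$ and a subfamily $\mathcal C$ of at least $r/(36\kappa^4)$ other pairs with the following properties. Let $\nu(b)$ be the unit vector pointing perpendicularly from the line $ab$ to $v$. Then, for distinct $b,c\in\bigcup\mathcal C$:*

*(a) the angle $\angle avb$ is obtuse;*

*(b) $\nu(b)\cdot(c-b)>0$ if $b$ and $c$ are alike or form a pair;*

*(c) $\|\nu(b)-\nu(c)\|\le\varepsilon$ if $b$ and $c$ are alike.*

*Proof.* Take $P$ and $\mathcal B$ from Lemma 7.4. For each point of $\bigcup\mathcal B$, record the cell containing its perpendicular direction from the line through $P$. Keep at least $|\mathcal B|/\kappa^2\ge2$ pairs whose first points share a cell and whose second points share a cell.

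Let $b,c$ be two of the remaining first points. The tetrahedron $P\cup\{b,c\}$ has its center in $P$, and its dihedral angle at the edge $P$ is acute. By Lemma 7.1(b), the triangles $P\cup\{b\}$ and $P\cup\{c\}$ are both obtuse at the center. A triangle has at most one obtuse angle. So the center is the same point $v\in P$ for every choice of two first points. Write $P=\{a,v\}$. The second points similarly have a common center $v'\in P$.

Now let $\{b,b'\}$ be a remaining pair, with $b$ first. Suppose that $a$ is the center of $P\cup\{b,b'\}$. By Lemma 7.1(a), the projection of $a-v$ onto the span of $b-v$ and $b'-v$ is a non-negative combination of these two vectors. They make an acute angle by (i). Hence $(a-v)\cdot(b-v)\ge0$, although $\angle avb$ is obtuse. So the center is $v$. The same argument applied to $b'$ shows that the center is $v'$, and therefore $v=v'$.

This proves (a). It also shows that $v$ is the center of $\{a,v,b,c\}$ in each case listed in (b). The dihedral angle at $ab$ is then acute, which is the inequality in (b). Finally, sort the pairs by the cells containing the values of $\nu$ at their first and second points. Keeping a largest class gives (c), at the cost of another factor $\kappa^2$. ∎

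### 7.4. The upper bound

**Theorem 7.6.** *There is an absolute constant $C'$ such that, for all $n\ge3$,*
$$2^{n-1}+3\le N_n(2,2)\le2^{C'n^3\log n}.$$

*Proof.* The lower bound is Theorem 6.4(a) with $k=2$. For the upper bound, put
$$\ell=8n+1,\qquad r=2(36\kappa^4)^\ell.$$
Suppose that $X$ avoids type $(2,2)$ and has at least $(rn)^{Cn}=2^{O(n^3\log n)}$ points. Lemma 7.3 gives a tight family of $r$ pairs.

Apply Lemma 7.5 repeatedly, $\ell$ times in all. We obtain pairs $\{a_l,v_l\}$, functions $\nu_l$, and non-empty families $\mathcal C_1\supseteq\dots\supseteq\mathcal C_\ell$ such that $\{a_h,v_h\}\in\mathcal C_l$ whenever $h>l$. Choose a set $I$ of $K=4n+1$ indices for which the points $v_l$ are all alike. Choose $c\in\bigcup\mathcal C_\ell$ alike to these points, and put $e_l=\nu_l(c)$ for $l\in I$.

Let $l<h$ belong to $I$. Lemma 7.5(b) gives
$$\nu_l(v_h)\cdot(a_h-v_h)>0,\qquad\nu_l(v_h)\cdot(c-v_h)>0.$$
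Since $\angle a_hv_hc$ is obtuse, the projection of $v_h$ onto the line $a_hc$ lies between $a_h$ and $c$. Thus $-e_h$ is a positive combination of $a_h-v_h$ and $c-v_h$. It follows that $\nu_l(v_h)\cdot e_h<0$. By Lemma 7.5(c),
$$e_l\cdot e_h<\varepsilon.$$

Let $G$ be the Gram matrix of the $K$ unit vectors $e_l$. Its positive entries sum to at most $K+K^2\varepsilon$, and the sum of all its entries is non-negative. It has trace $K$ and rank at most $n$. Therefore
$$\frac{K^2}{n}\le\sum_{l,h}G_{lh}^2\le\sum_{l,h}|G_{lh}|\le2K+2K^2\varepsilon=2K+\frac{K^2}{2n}.$$
This gives $K\le4n$, a contradiction. ∎

## 8. Conclusion

The existence theorem for support vector configurations in [1] extends to a statement about all large data sets precisely for the types with $|i-j|\le1$. The number of points needed depends strongly on the size of the configuration. In even dimension $n\ge4$, the largest balanced type is forced by exactly $n+3$ points. Each fixed balanced type with at least two support vectors per class needs exponentially many. For type $(2,2)$, we also showed that the logarithm of the threshold is bounded by a polynomial in $n$.

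Several questions remain open.

**Question 8.1.** Is $N_n(2,2)=2^{O(n)}$? For the larger fixed balanced types, our only upper bound comes from Ramsey's theorem. Is there a singly exponential bound for each of them?

**Question 8.2.** For odd $n=2k-1\ge3$, we know that $n+4\le N_n(k,k)<\infty$. Is this threshold linear in $n$, as it is for the largest balanced type in even dimensions?

**Question 8.3.** For $n\ge4$ and sufficiently large $X$, can the deletion of a point in Theorem 5.1 be avoided?
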